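# The maximal number of eigenvalue outliers generated by pair-wise motifs in multi-population networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isolated eigenvalues of the connectivity matrix define the collective modes of a recurrent network. Shao et al. found that chain motifs add one such outlier to an excitatory-inhibitory network, and left open the spectra of more general networks. For $P$ populations, their approximation gives at most $2P$ outliers. Here we determine the true maximum for networks whose chain motifs arise from additive single-neuron variables, in the limit of many neurons at fixed $P$. The maximum is exactly $P\,2^P$. This holds when chain correlations scale inversely with network size, and also at fixed correlations under a generic non-degeneracy condition. Our extremal networks for general $P$ have very unequal populations, but exponential growth does not require this. For any $P\ge2$ and any population sizes, suitably chosen but arbitrarily weak chain motifs, without reciprocal motifs, make at least $P\,2^{\lfloor P/2\rfloor+1}$ eigenvalues diverge with network size. This occurs both in Gaussian networks and in sparse networks obeying Dale's law. For two and three populations, weak motifs already reach the maximal numbers, 8 and 24.

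## Introduction

The spectrum of a large random connectivity matrix typically has a dense bulk and a few outliers [1,2]. Outliers can destabilize a network whose bulk is stable, and their number sets the rank of reduced descriptions built from dominant eigenmodes [3]. With independent synapses and bounded mean coupling, $P$ populations give at most $P$ outliers.

Cortical synapses are correlated, however, and these correlations shape population responses [4,5]. Shao, Dahmen, Recanatesi, Shea-Brown and Ostojic [6] showed that chain motifs create a second outlier in excitatory-inhibitory (EI) networks with unit-rank mean connectivity. They proposed an equation for general $P$, which has at most $2P$ non-zero roots, and left the classification of the possible spectra as an open problem.

Several parts of this problem have been studied. For one population, outliers are known under reciprocal correlations [7] and under all pair-wise correlations [8]; see also [9]. Structured reciprocal correlations lead to a vector self-consistency equation [10,11], from which outlier equations have been derived [12,13]. Outliers can also outnumber the rank of a perturbation if one designs the bulk density [14], or correlates the perturbation with the realization of the bulk [15]. We know of no earlier sharp bound in terms of $P$ for networks with all pair-wise motifs, and of no such network with exponentially many outliers.

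In this work we prove that the sharp bound is $P2^P$ for non-degenerate networks of the additive form defined below. The excess over $2P$ comes from chains whose intermediate neuron itself receives reciprocal feedback. At fixed chain correlations this feedback is present even when all measured reciprocal correlations vanish.

**Sec. I** introduces the model. **Sec. II** derives the outlier equation, the upper bounds and the extremal networks. **Sec. III** treats weak motifs and arbitrary population sizes, with fully connected and sparse EI networks as examples. The appendices contain the remaining proofs.

**Table I.** Main symbols.

| Symbol | Meaning |
|---|---|
| $i,j,k$ | Distinct neurons, in populations $p,q,s$ |
| $\alpha_p$ | Limiting fraction of neurons in population $p$ |
| $\mu_{pq}$ | Scaled mean weight from $q$ to $p$ |
| $\kappa_{pqs}$ | Scaled covariance of chains $s\to q\to p$ |
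| $S_{pq}$ | Scaled reciprocal covariance of the residual connectivity |
| $g_p(z)$ | Limiting resolvent of the residual connectivity on population $p$ |
| $\mathbf I,\ \boldsymbol e$ | Identity matrix, all-one vector |

## I. Network model

### A. Network connectivity

The network has $N$ neurons in $P$ populations, with $N_p/N\to\alpha_p>0$. All limits are $N\to\infty$ at fixed $P$, and "with high probability" means with probability tending to one. Square brackets denote expectations. The dynamics are $\dot{\boldsymbol r}=-\boldsymbol r+\mathbf J\boldsymbol r$, so an eigenvalue is *unstable* if its real part exceeds 1.

We generate motifs additively, as in Appendix C of [6]:

$$
J_{ij}=\frac{\nu}{N}\left(\mu_{pq}+a_{iq}+b_{jp}\right)+W_{ij}. \tag{1}
$$

All quantities are real, and we make three assumptions.

1. The matrix $\mu$ may depend on $N$ provided it converges. We also write $\mu$ for its limit.
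2. The vectors $(\boldsymbol a_i,\boldsymbol b_i)\in\mathbb R^{2P}$ are independent, centered and sub-Gaussian. Their law depends only on the population of $i$.
3. Conditionally on these vectors, the pairs $(W_{ij},W_{ji})$, $i<j$, are independent and centered, the variables $\sqrt N W_{ij}$ are uniformly sub-Gaussian, and $[W_{ij}W_{ji}]=S_{pq}/N$ for a fixed symmetric $\mathbf S$. The diagonal is arbitrary subject to $\max_i|W_{ii}|\to0$ in probability, so self-connections can be removed.

Define $\kappa_{pqs}=[b_{jp}a_{js}]$ for $j$ in population $q$. The chain and reciprocal covariances are

$$
\operatorname{Cov}(J_{ij},J_{jk})=\frac{\nu^2}{N^2}\kappa_{pqs},\qquad
\operatorname{Cov}(J_{ij},J_{ji})=\frac{S_{pq}}N+\frac{\nu^2}{N^2}\left(\kappa_{pqp}+\kappa_{qpq}\right). \tag{2}
$$

We write $\tau^c$ and $\tau^r$ for the corresponding correlation coefficients. Every tensor $\kappa$ can be realized. For any $\varepsilon>0$, take independent standard Gaussians or random signs $\eta_{js}$, and set

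$$
a_{js}=\varepsilon^{1/2}\eta_{js},\qquad b_{jp}=\varepsilon^{-1/2}\sum_s\kappa_{pqs}\eta_{js}. \tag{3}
$$

We consider two scalings.

- In the **bounded regime**, $\nu=1$. Chain correlations are of order $1/N$ and the spectrum stays bounded.
- In the **strong regime**, $\nu=\sqrt N$. Chain correlations are independent of $N$, as in the main results of [6].

In the strong regime, Eq. (2) gives

$$
\tau^r\equiv0\quad\Longleftrightarrow\quad S_{pq}=-\kappa_{pqp}-\kappa_{qpq}\ \text{ for all }p,q. \tag{4}
$$

A network without reciprocal motifs therefore generally has $\mathbf S\ne0$.

The model contains fully connected Gaussian networks, in which $\mathbf W$ is Gaussian and independent of the $(\boldsymbol a_i,\boldsymbol b_i)$. In the strong regime it also contains sparse networks obeying Dale's law. In these, a synapse from population $q$ has weight $J_q/\sqrt N$, with $J_q\ne0$, and is present with conditional probability

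$$
\pi_{ij}=c_{pq}+(a_{iq}+b_{jp})/J_q. \tag{5}
$$

The two synapses between $i$ and $j$ are both present with conditional probability $\pi_{ij}\pi_{ji}+S_{pq}/(J_pJ_q)$. These probabilities are admissible when $0<c_{pq}<1$ and $a,b,\mathbf S$ are uniformly small.

### B. Bulk and outliers

An $N\times N$ matrix with independent centered entries of bounded sub-Gaussian norm has operator norm $O(\sqrt N)$ with high probability [16, Theorem 4.4.5]. Applying this to the two triangular parts of $\sqrt N\,\mathbf W$ shows that $\|\mathbf W\|\le K$ with high probability, for a constant $K$.

Call $z$ *regular* if $\|(z-\mathbf W)^{-1}\|$ is bounded by a constant with high probability. Regular points form an open set containing $\{|z|>K\}$. Let $\Omega$ be its unbounded component together with the point $\infty$, viewed as a domain in the Riemann sphere. The *bulk* is the complement of $\Omega$, so any holes count as part of the bulk.

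The network *has $n$ outliers* if every sufficiently large compact subset of $\Omega$ contains exactly $n$ eigenvalues of $\mathbf J$ with high probability. We say that *$n$ eigenvalues diverge* if, for every sufficiently large fixed $R$, exactly $n$ eigenvalues have modulus above $R$ with high probability. Eigenvalues and zeros are always counted with multiplicity.

## II. Eigenvalue outliers

### A. General approach

Put $T_{pq}=S_{pq}\alpha_q$ and $t_p=\sum_qT_{pq}$. Near $z=\infty$, let $\boldsymbol g(z)$ be the solution of

$$
g_p\,\big(z-(\mathbf T\boldsymbol g)_p\big)=1,\qquad g_p(z)=z^{-1}+t_pz^{-3}+O(z^{-5}). \tag{6}
$$

A *factorization* of the network is a representation $\mathbf J=\mathbf W+\frac\nu N\mathbf U\mathbf V^\intercal$ with a fixed number $r$ of columns. We require the rows $U_i,V_i\in\mathbb R^r$ to be affine in $(\boldsymbol a_i,\boldsymbol b_i)$, with coefficients that depend only on the population and converge as $N\to\infty$. Define

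$$
\mathbf H(z)=\sum_q\alpha_qg_q(z)\lim_{N\to\infty}[V_jU_j^\intercal]_{j\in q},\qquad
F=\begin{cases}\det(\mathbf I-\mathbf H)&\text{(bounded regime)},\\ \det\mathbf H&\text{(strong regime)}.\end{cases} \tag{7}
$$

**Proposition 1.** *The functions $g_p$ extend analytically to $\Omega$. If $F\not\equiv0$, and $\mathcal K\subset\Omega$ is compact with no zero of $F$ on its boundary, then with high probability the number of eigenvalues of $\mathbf J$ in $\mathcal K$ equals the number of zeros of $F$ in $\mathcal K$. In the bounded regime, $F$ does not depend on the factorization.*

The proof, in Appendix A, combines the usual determinant reduction [2,7] with the moment method. A zero of order $n$ at infinity corresponds to $n$ diverging eigenvalues.

One factorization is always available. Let $\mathbf E$ be the $N\times P$ matrix of population indicators, $\mathbf A=(a_{iq})$ and $\mathbf B=(b_{jp})$. Take $\mathbf U=(\mathbf E,\mathbf A)$ and $\mathbf V=(\mathbf E\mu^\intercal+\mathbf B,\mathbf E)$. Then

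$$
\mathbf H=\begin{pmatrix}\mu\mathbf G&\mathbf C\\ \mathbf G&0\end{pmatrix},\qquad
\mathbf G=\operatorname{diag}(\alpha_pg_p),\qquad C_{ps}=\sum_q\alpha_q\kappa_{pqs}g_q,
$$

and therefore

$$
F=\begin{cases}\det\big(\mathbf I-(\mu+\mathbf C)\mathbf G\big)&\text{(bounded regime)},\\ \det(-\mathbf C\mathbf G)&\text{(strong regime)}.\end{cases} \tag{8}
$$

We call a network *non-degenerate* if $F\not\equiv0$ for some factorization. This is automatic in the bounded regime, where $F(\infty)=1$. In the strong regime it holds whenever the matrix $(\sum_q\alpha_q\kappa_{pqs})_{p,s}$ is invertible, and hence for generic $\kappa$. Degenerate networks can have random outliers, as in the balanced example of [1,2], and we make no claim about them.

The approximation of [6] replaces $[\mathbf Z^{2l}]$ by $[\mathbf Z^2]^l$, where $\mathbf Z=\mathbf J-[\mathbf J]$. Its non-zero roots solve $\det(z^2-z[\mathbf J]-[\mathbf Z^2])=0$ on the $P$-dimensional space of population-wise constant vectors, so there are at most $2P$ of them. In the bounded regime this amounts to replacing $g_q$ by $1/z$ inside $\mathbf C$ and $\mathbf T\boldsymbol g$. The differences between the $g_q$ that are lost in this step produce the additional outliers.

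### B. Upper bounds

**Theorem 1.** *In either regime, the number of outliers of a non-degenerate network is at most*

- *(a) $P2^P$ in general;*
- *(b) $2^{P+1}-2$ if $\mu_{pq}$ and $\kappa_{pqs}$ do not depend on $p$;*
- *(c) $2P$ if $t_p$ does not depend on $p$.*

Case (b) corresponds to the simplification used in the examples of [6], where means and chain covariances depend only on presynaptic populations.

Equation (6) consists of $P$ quadratic equations. Bézout's theorem then gives the following estimate (Appendix B).

**Lemma 1.** *Let $Q$ be a polynomial of degree at most $D\ge1$, and suppose that $f(z)=Q(z,\boldsymbol g(z))$ is not identically zero. Then $f$ has at most $D2^P$ zeros in $\Omega\setminus\{\infty\}$. If $Q$ does not involve $z$, then $f$ has at most $D(2^P-1)$ zeros in all of $\Omega$.*

*Proof of Theorem 1.* Start with the bounded regime, where $F(\infty)=1$.

(a) By Eq. (6), $g_p$ has no finite zero, and

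$$
\frac{F}{\prod_pg_p}=\det\Big(\operatorname{diag}\big(z-(\mathbf T\boldsymbol g)_p\big)-(\mu+\mathbf C)\operatorname{diag}(\alpha_p)\Big).
$$

The entries on the right are affine in $(z,\boldsymbol g)$. Lemma 1 applies with $D=P$.

(b) The matrix $\mu+\mathbf C$ has identical rows, so $F=1-\sum_s\alpha_sg_s(\mu_{1s}+C_{1s})$. This is a polynomial of degree at most two in $\boldsymbol g$ alone, and the second part of Lemma 1 applies.

(c) If $t_p=t$, then all $g_p$ equal one function $g$, with $z=1/g+tg$. Hence $g$ is injective on $\Omega$, and $F$ is a non-zero polynomial of degree at most $2P$ in $g$.

In the strong regime, replace $\nu$ by a constant while keeping $\mathbf W$. The result is a bounded-regime network with parameters $\nu\mu$ and $\nu^2\kappa$, whose outlier function is $\det(\mathbf I-\nu\mathbf H)$. Locally uniformly on $\Omega$,

$$
(-\nu)^{-r}\det(\mathbf I-\nu\mathbf H)\longrightarrow\det\mathbf H\qquad(\nu\to\infty). \tag{9}
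$$

The limit is not identically zero, so by Hurwitz's theorem it inherits each bound. ∎

### C. Networks that attain the bounds

For $\boldsymbol\ell\in\mathbb R^P$, write

$$
L(z)=\sum_q\alpha_q\ell_q\,g_q(z).
$$

Chain motifs can turn each zero of $L$ into $P$ outliers.

**Lemma 2.** *Consider the strong regime.*

*(i) Let $P\ge2$, and suppose $\boldsymbol y^\intercal\mathbf S\boldsymbol y=0$ for a real vector $\boldsymbol y$ without zero entries. There is a tensor $\kappa$, linear in $(\mathbf S,\boldsymbol\ell)$, for which $\tau^r\equiv0$ and $F$ is a non-zero constant times $L^P\prod_pg_p$, for every $\mu$.*

*(ii) Let $\boldsymbol\ell\ne0$, $\beta\ne0$ and $J_{ij}=N^{-1/2}\ell_q(c+\beta\eta_i+\beta\eta_j)+W_{ij}$, with independent standard Gaussians or random signs $\eta_i$. This network satisfies the condition of Theorem 1(b), and has a factorization with $F=-\beta^2L^2$.*

*Proof.* (i) Define

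$$
\boldsymbol\Theta=\frac12\mathbf S+\frac{\mathbf S\boldsymbol y\boldsymbol y^\intercal-\boldsymbol y\boldsymbol y^\intercal\mathbf S}{2|\boldsymbol y|^2}.
$$

Then $\boldsymbol\Theta+\boldsymbol\Theta^\intercal=\mathbf S$ and $\boldsymbol y^\intercal\boldsymbol\Theta=0$. Let $\boldsymbol\Pi$ be the permutation matrix of a $P$-cycle, and put $\mathbf X=\operatorname{diag}(\boldsymbol y)^{-1}\boldsymbol\Pi$. This matrix has zero diagonal and satisfies $\boldsymbol e^\intercal\mathbf X^{-1}=\boldsymbol y^\intercal$. Set

$$
\kappa_{pqs}=\ell_qX_{ps}-\Theta_{pq}. \tag{10}
$$

Equation (4) holds because $\kappa_{pqp}=-\Theta_{pq}$. Moreover $\mathbf C=L\mathbf X-\boldsymbol\theta\boldsymbol e^\intercal$, where $\boldsymbol\theta=\boldsymbol\Theta\mathbf G\boldsymbol e$ satisfies $\boldsymbol y^\intercal\boldsymbol\theta=0$. The matrix determinant lemma gives

$$
\det\mathbf C=L^{P-1}(L-\boldsymbol y^\intercal\boldsymbol\theta)\det\mathbf X=L^P\det\mathbf X.
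$$

The claim follows from Eq. (8).

(ii) Here $\mu_{pq}=c\ell_q$ and $\kappa_{pqs}=\beta^2\ell_q\ell_s$. Taking $U_i=(1,\eta_i)$ and $V_j=\ell_q(c+\beta\eta_j,\beta)$ gives $\mathbf H=L\begin{pmatrix}c&\beta\\\beta&0\end{pmatrix}$. ∎

We next need a function $L$ with as many zeros as Lemma 1 permits. If each population is much smaller than the previous one, reciprocal feedback can be made to act almost entirely in one direction. Equation (6) then iterates the map $z\mapsto z+1/z$, and its degree doubles with each population. Appendix C makes this precise.

**Lemma 3.** *For every $P$ there are fractions $\alpha_p$, an antisymmetric Gaussian $\mathbf W$ with $S_{pp}=0$ and $S_{pq}<0$ for $p\neq q$, and a vector $\boldsymbol\ell$, such that:*

*(i) $L\not\equiv0$ has at least $2^P-1$ zeros in $\Omega$;*

*(ii) $g_P-1$ has at least $2^{P-1}$ zeros with positive real part.*

**Theorem 2.** *For every $P$, each bound of Theorem 1 is attained in both regimes by a non-degenerate Gaussian network with suitable population sizes. Moreover:*

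*(i) In the strong regime, $P2^P$ outliers occur with $\tau^r\equiv0$ and any prescribed $\mu$.*

*(ii) In the bounded regime, all $P2^P$ outliers can be unstable while the bulk and the effective connectivity $\mathbf J^{eff}=[\mathbf J]+[\mathbf Z^2]$ of [6] are stable.*

*Proof.* By Theorem 1, it suffices to produce at least the stated numbers of zeros. We begin with the strong regime.

For $P\ge3$, take the network of Lemma 3 and $y_2=\dots=y_P=1$. The equation $\boldsymbol y^\intercal\mathbf S\boldsymbol y=0$ reads

$$
2y_1\sum_{q\ge2}S_{1q}+\sum_{p,q\ge2}S_{pq}=0.
$$

Both sums are negative, so its solution $y_1$ is non-zero. Each $g_p$ has a simple zero at infinity. Lemma 2(i) thus gives $P(2^P-1)+P=P2^P$ zeros. The case $P=2$ is the example of Sec. III B. For $P=1$, take $\kappa\ne0$ and $S=-2\kappa$, so that $F=-\kappa g^2$. This proves (i).

Lemmas 2(ii) and 3(i) attain bound (b). The choice $\mathbf S=0$, $\kappa_{pqs}=\delta_{ps}$ gives $F\propto z^{-2P}$ and attains bound (c). By Eq. (9) and Hurwitz's theorem, replacing $\nu$ by a large constant transfers all three examples to the bounded regime.

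For (ii), take the network of Lemma 3 with

$$
\alpha_p\mu_{pq}=2\delta_{pq},\qquad \alpha_p\alpha_q\kappa_{pqs}=\delta_{ps}\left(T_{Pq}-T_{pq}-\delta_{qP}\right).
$$

Then $\mathbf C$ is diagonal, and Eq. (6) gives $\alpha_pC_{pp}=1/g_p-1/g_P-g_P$. Hence

$$
F=(1-g_P)^{2P}\prod_p\frac{g_p}{g_P}.
$$

This function has $2P\cdot2^{P-1}$ zeros with positive real part. Multiplying $\mathbf J$ by a large constant $\Lambda\ge2$ makes all of them unstable, while the bulk stays on the imaginary axis.

By Eq. (2), $\mathbf J^{eff}$ is then within $o(1)$ in norm of a symmetric matrix with one diagonal block per population. Block $p$ has eigenvalue $2\Lambda-\Lambda^2(1-t_P)$ on the constant vector, and $\Lambda^2t_p$ on its orthogonal complement. Since all $t_p\le0$, these eigenvalues are non-positive. ∎

## III. Weak motifs

### A. Arbitrary population sizes

The networks of Lemma 3 have strong correlations and very unequal populations, and their outliers need not lie beyond the spectral radius of the bulk. A second construction removes these three features. It arranges the populations in pairs, each of which squares a small difference between the resolvents of the preceding pair. Define

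$$
d=2^{\lfloor P/2\rfloor+1}\quad(P\neq3),\qquad d=8\quad(P=3).
$$

**Lemma 4.** *For every $P\ge2$ and every $\boldsymbol\alpha$, there are a symmetric $\mathbf S$ with $\boldsymbol\alpha^\intercal\mathbf S\boldsymbol\alpha=0$ and a vector $\boldsymbol\ell$ such that $L$ has a zero of order exactly $d-1$ at infinity. The same holds with $\varepsilon\mathbf S$ in place of $\mathbf S$, for every $\varepsilon>0$.*

The proof is in Appendix D.

**Theorem 3.** *Fix $P\ge2$, any fractions $\alpha_p$, and $\varepsilon_0>0$. Prescribe either*

- *the means $\mu_{pq}/\sqrt N$ and variances $\sigma_{pq}^2/N>0$ of a Gaussian network, or*
- *the connection probabilities $c_{pq}\in(0,1)$ and weights $J_q/\sqrt N\ne0$ of a sparse network.*

*There is a strong-regime network with these statistics and the following properties. It has $\tau^r\equiv0$, all its chain, convergent and divergent correlation coefficients are smaller than $\varepsilon_0$ in modulus, and exactly $Pd$ of its eigenvalues diverge. For $P=2$ and $P=3$, this is the maximal number $P2^P$.*

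*Another network with the prescribed statistics and the same restrictions on correlations has at least $P(d/2-1)$ unstable outliers.*

*Proof.* Take $\mathbf S$ and $\boldsymbol\ell$ from Lemma 4. Apply Lemma 2(i) to $\varepsilon\mathbf S$ and $\varepsilon\boldsymbol\ell$, with $\boldsymbol y=\boldsymbol\alpha$. Then $\tau^r\equiv0$, and $F$ has a zero of order $P(d-1)+P=Pd$ at infinity.

Since $\kappa=O(\varepsilon)$, the variables in Eq. (3) are of size $O(\sqrt\varepsilon)$. All motif correlations are therefore $O(\varepsilon)$. In the Gaussian case, choose the variance of $W_{ij}$, of the form $(\sigma_{pq}^2-O(\varepsilon))/N$, to match the prescribed total variance. The covariance $\varepsilon S_{pq}/N$ is admissible for small $\varepsilon$. In the sparse case, use random signs in Eq. (3), so that the probabilities of Sec. I A are admissible for small $\varepsilon$.

For the last claim, write $L=\lambda z^{1-d}(1+O(z^{-2}))$ with $\lambda\ne0$. Subtract $\lambda R^{2-d}\boldsymbol e$ from the vector defining $L$, and call the new function $L_R$. As $R\to\infty$,

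$$
\lambda^{-1}R^{d-1}\zeta\,L_R(R\zeta)\longrightarrow\zeta^{2-d}-1
$$

locally uniformly for $\zeta\ne0$. So $L_R$ has a zero $R(\omega+o(1))$ for each root of $\omega^{d-2}=1$. Since $d-2\equiv2\pmod4$, exactly half of these roots have positive real part. For large $R$ the corresponding zeros lie in $\Omega$ and have real part above 1. By Lemma 2(i), each gives $P$ outliers. ∎

### B. Fully connected excitatory-inhibitory networks

For two populations the effect can be checked by hand. Take $\alpha_E=\alpha_I=1/2$, any means, and

$$
\kappa_{EqE}=-\varepsilon,\quad\kappa_{IqI}=\varepsilon\quad(q=E,I),\qquad
\kappa_{EEI}=-\kappa_{IIE}=\varepsilon,\qquad\kappa_{IEE}=-\kappa_{EII}=3\varepsilon.
$$

In the strong regime, the absence of reciprocal motifs forces $\mathbf S=\operatorname{diag}(2\varepsilon,-2\varepsilon)$. Hence $g_E-g_I=2\varepsilon z^{-3}+O(z^{-5})$, and

$$
\mathbf C=\frac\varepsilon2\begin{pmatrix}-g_E-g_I&g_E-3g_I\\3g_E-g_I&g_E+g_I\end{pmatrix},\qquad
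F=-\frac{\varepsilon^2}4\,g_Eg_I(g_E-g_I)^2\sim-\varepsilon^4z^{-8}.
$$

Eight eigenvalues diverge, although $\mathbf J-\mathbf W$ has rank at most four.

### C. Sparse excitatory-inhibitory networks

Excitation-inhibition balance can itself supply the required cancellation. Consider a sparse network with $\pi_{ij}=c+\beta(\eta_i+\eta_j)$, random signs $\eta_i$ and small $\beta\neq0$. Chains of every type then occur with the same probability $c^2+\beta^2$.

Assume exact balance, $\alpha_EJ_E+\alpha_IJ_I=0$. Add a small excess of reciprocal connections between excitatory neurons, so that $S_{EE}>0$ and the other entries of $\mathbf S$ vanish. Lemma 2(ii) applies with $\ell_q=J_q$, and

$$
L=\alpha_EJ_E(g_E-g_I)=\alpha_E^2J_ES_{EE}\,z^{-3}+O(z^{-5}).
$$

Thus six eigenvalues diverge, which is the maximum in Theorem 1(b). Balance makes both the mean eigenvalue and the chain perturbation of [6] vanish, but here it does not keep the spectrum bounded.

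## IV. Discussion

The low-rank approximation of [6] keeps one mode per outlier. For non-degenerate additive networks, our results show that its rank is at most $P2^P$, and that this bound cannot be improved. The bound $2P$ remains valid when all populations receive the same total reciprocal feedback $t_p$, as in the homogeneous Gaussian networks of [6]. Theorem 2(ii) also shows that the agreement found there between the stability of $\mathbf J$ and that of $\mathbf J^{eff}$ does not extend to general motif statistics.

These are extremal results, and they do not describe typical parameters. The divergences in Theorem 3 use exact cancellations. By Rouché's theorem, however, the number of eigenvalues outside any fixed large circle is unchanged on an open set of nearby parameters.

The required networks can be very large. Since $\mathbf J-\mathbf W$ has rank at most $2P$, all but $2P$ singular values of $\mathbf J$ are at most $K$. If $n\ge2P$ eigenvalues exceed $2K$ in modulus, Weyl's product inequality gives $(2K)^n\le\|\mathbf J\|^{2P}K^{n-2P}$. With $\|\mathbf J\|=O(\sqrt N)$, this means $n\le P\log_2N+O(1)$.

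Two questions remain open. For $P\ge4$ and prescribed population sizes, we have only placed the maximum between $P2^{\lfloor P/2\rfloor+1}$ and $P2^P$. In addition, our upper bounds do not cover generators whose connection probabilities are non-linear in the single-neuron variables, such as the SONET algorithm used in [6].

## Appendix A: The outlier equation

We prove Proposition 1. Let $\boldsymbol u$ and $\boldsymbol v$ be columns of $\mathbf U$, $\mathbf V$ or $\mathbf E$. With high probability their entries are at most $\log N$ in modulus and their squared norms are $O(N)$. We condition on the variables $(\boldsymbol a_i,\boldsymbol b_i)$.

**Moments.** Deleting the diagonal of $\mathbf W$ changes $N^{-1}\boldsymbol v^\intercal\mathbf W^n\boldsymbol u$ by $o(1)$, so we delete it and expand:

$$
\frac1N\boldsymbol v^\intercal\mathbf W^n\boldsymbol u=\frac1N\sum_{i_0,\dots,i_n}v_{i_0}W_{i_0i_1}\cdots W_{i_{n-1}i_n}u_{i_n}.
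$$

A walk has non-zero expectation only if each unordered pair that it uses occurs at least twice. It then visits at most $n/2+1$ neurons. Walks visiting fewer contribute $O(N^{-1/2}\log^2N)$ in total.

The remaining walks have $n=2k$. They go around a tree with $k$ edges, cross each edge once in each direction, and end at $i_n=i_0$. Each edge contributes a factor $S_{pq}/N$. Splitting the tree at the first edge leaving the root shows that the expectation equals $N^{-1}\sum_p\sum_{i\in p}v_iu_i\,x_p^{(k)}+o(1)$, where

$$
x_p^{(0)}=1,\qquad x_p^{(k+1)}=\sum_{l=0}^kx_p^{(l)}\,\big(\mathbf T\boldsymbol x^{(k-l)}\big)_p. \tag{A1}
$$

Two walks have non-zero covariance only if they share a pair and every pair occurs at least twice in their union. They then visit at most $n+1$ neurons together. The variance is thus $O(N^{-1}\log^4N)$.

**Resolvent.** Equation (A1) bounds $|x_p^{(k)}|$ by the $k$-th Catalan number times $\|\mathbf T\|_\infty^k$. Hence $x_p(w)=\sum_kx_p^{(k)}w^k$ converges near $w=0$, and

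$$
1/x_p=1-w\,(\mathbf T\boldsymbol x)_p,\qquad g_p(z)=z^{-1}x_p(z^{-2}). \tag{A2}
$$

For large $|z|$, the Neumann series and the law of large numbers give, in probability,

$$
\frac1N\boldsymbol v^\intercal(z-\mathbf W)^{-1}\boldsymbol u\longrightarrow\sum_q\alpha_qg_q(z)\lim_{N\to\infty}[v_ju_j]_{j\in q}. \tag{A3}
$$

The least singular value of $z-\mathbf W$ is Lipschitz in $z$. The left side of Eq. (A3) is therefore analytic and bounded by a constant on each compact subset of $\Omega$, with high probability.

From any subsequence, extract a further one with the following two properties almost surely. The bounds hold eventually on each set of a compact exhaustion of $\Omega$, and Eq. (A3) holds at every large rational $z$. Vitali's theorem then gives locally uniform convergence on $\Omega$. Choosing $\boldsymbol u=\boldsymbol v$ to be a column of $\mathbf E$ extends $g_p$ to $\Omega$. By the identity theorem, Eq. (6) persists and the limit is the right side of Eq. (A3). So Eq. (A3) holds locally uniformly on $\Omega$, in probability.

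**Eigenvalues.** Let $\mathbf H_N=N^{-1}\mathbf V^\intercal(z-\mathbf W)^{-1}\mathbf U$, so that $\mathbf H_N\to\mathbf H$. We have

$$
\frac{\det(z-\mathbf J)}{\det(z-\mathbf W)}=\det(\mathbf I-\nu\mathbf H_N).
$$

This function equals 1 at infinity. With high probability, its zeros in $\mathcal K$ are exactly the eigenvalues of $\mathbf J$ there. In the bounded regime it converges to $F$, which is therefore independent of the factorization. In the strong regime it converges to $F$ after multiplication by $(-\nu)^{-r}$. Hurwitz's theorem completes the proof. ∎

## Appendix B: Counting zeros

We prove Lemma 1 using the following form of Bézout's theorem [17]. For $n$ polynomial equations in $n$ complex unknowns, the number of solutions with invertible Jacobian is at most the product of the degrees.

We may assume that $f$ is not constant. Consider the $P+1$ equations

$$
g_p\big(z-(\mathbf T\boldsymbol g)_p\big)=1\quad(1\le p\le P),\qquad Q(z,\boldsymbol g)=\epsilon. \tag{B1}
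$$

Along $\boldsymbol g=\boldsymbol g(z)$, the Jacobian determinant of the first $P$ equations with respect to $\boldsymbol g$ is

$$
\Delta(z)=\det\big(\operatorname{diag}(1/g_p)-\operatorname{diag}(g_p)\mathbf T\big).
$$

Since $\Delta\sim z^P$ at infinity and $\Omega\setminus\{\infty\}$ is connected, the zeros of $\Delta f'$ are isolated. Where $\Delta\ne0$, the Schur complement formula and the chain rule show that the full Jacobian determinant of Eq. (B1) is $\pm\Delta f'$.

Take finitely many finite zeros of $f$, of total multiplicity $n$. For small $\epsilon\ne0$, the equation $f=\epsilon$ has $n$ distinct solutions in punctured neighborhoods of these zeros on which $\Delta f'\ne0$. Each gives a solution of Eq. (B1) with invertible Jacobian. Hence $n\le D2^P$.

Now suppose that $Q$ does not involve $z$. Let $f$ have $n$ finite zeros and a zero of order $n_\infty\ge0$ at infinity. For small $\epsilon\ne0$, the function $f-\epsilon z^D$ has $n$ zeros near the finite zeros of $f$. It has another $n_\infty+D$ finite zeros near infinity, where $z^{-D}f=\epsilon$. The first part gives $n+n_\infty+D\le D2^P$. ∎

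## Appendix C: Nested populations

We prove Lemma 3. Let $\alpha_p\propto\rho^p$ with $0<\rho<1$. Let $\mathbf W$ be antisymmetric Gaussian, with zero entries within populations and variance $1/(N\alpha_{\min(p,q)})$ between populations $p\ne q$. Then

$$
T_{pq}=-1\quad(q<p),\qquad T_{pp}=0,\qquad T_{pq}=-\rho^{\,q-p}\quad(q>p).
$$

Antisymmetry gives $\|(z-\mathbf W)^{-1}\|\le1/|\operatorname{Re}z|$. Both open half-planes $\operatorname{Re}z\ne0$ therefore lie in $\Omega$, and Eq. (A3) gives $|g_p|\le1/|\operatorname{Re}z|$ for every $\rho$.

By Montel's theorem, these functions form a normal family. Any limit point as $\rho\to0$ satisfies $g_p^0\,(z+\sum_{q<p}g_q^0)=1$. This triangular system has the unique solution

$$
g_p^0=1/f_p,\qquad f_1=z,\qquad f_{p+1}=f_p+1/f_p.
$$

Thus $g_p\to g_p^0$ locally uniformly off the imaginary axis. By Hurwitz's theorem, isolated zeros found off that axis in the limit persist for small $\rho$.

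The map $z\mapsto z+1/z$ has degree two. It preserves each of the two half-planes and the extended imaginary axis. Hence $f_P$ has degree $2^{P-1}$, and all solutions of $f_P=1$ have positive real part. This proves (ii).

For (i), choose $\boldsymbol\ell$ so that $L=\gamma g_P-\sum_{q<P}g_q$, with $\gamma>0$ independent of $\rho$. Its limit is

$$
L^0=\frac\gamma{f_P}-h,\qquad h=f_P-z=\frac{P-1}z+O(z^{-3}).
$$

The poles of $L^0$ are the $2^{P-1}$ zeros of $f_P$ and its $2^{P-1}-1$ finite poles. These two sets are disjoint, so $L^0$ has degree $2^P-1$. Its finite zeros satisfy $h(z+h)=\gamma$.

On the imaginary axis, $h$ is imaginary, so $h(z+h)$ is real. It tends to $-\infty$ at the poles of $h$ and to $P-1$ at infinity. It is therefore bounded above, and we choose $\gamma$ larger than its supremum.

Then $L^0$ has a simple zero at infinity, and its other $2^P-2$ zeros lie off the imaginary axis. These persist for small $\rho$. Since $L(\infty)=0$ for every $\rho$, this proves (i). ∎

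## Appendix D: Repeated squaring

We prove Lemma 4. Repeated squaring is a classical way to obtain exponential multiplicities from quadratic equations. Here $\mathbf S$ must be symmetric, so every stage also acts back on earlier ones. We show that this feedback is always of higher order.

We use the series $\boldsymbol x(w)$ of Eq. (A2) and the inner product $\langle\boldsymbol u,\boldsymbol v\rangle=\sum_p\alpha_pu_pv_p$. Symmetric matrices $\mathbf S$ correspond to self-adjoint maps $\mathbf T$, and $\boldsymbol\alpha^\intercal\mathbf S\boldsymbol\alpha=\langle\boldsymbol e,\mathbf T\boldsymbol e\rangle$. Write $\operatorname{ord}$ for the order of vanishing at $w=0$, with $\operatorname{ord}0=\infty$.

Since $L=z^{-1}\langle\boldsymbol\ell,\boldsymbol x(z^{-2})\rangle$, we need $\operatorname{ord}\langle\boldsymbol\ell,\boldsymbol x\rangle=d/2-1$. Multiplying $\mathbf S$ by $\varepsilon$ only replaces $w$ by $\varepsilon w$, which preserves this order.

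### 1. An even number of populations

Let $P=2m$, $B_k=\{2k-1,2k\}$ and $A_k=B_k\cup\dots\cup B_m$. Define an orthonormal basis as follows.

- Set $\boldsymbol v_0=\boldsymbol e$.
- For $1\le k\le m$, let $\boldsymbol u_k$ be a unit vector supported on $B_k$ and orthogonal to $\boldsymbol e$.
- For $1\le k<m$, let $\boldsymbol v_k$ be a unit vector supported on $A_k$, constant on each of $B_k$ and $A_{k+1}$, and orthogonal to $\boldsymbol e$.

Let $\mathbf T$ exchange $\boldsymbol v_{k-1}$ and $\boldsymbol u_k$ for each $k$. It is self-adjoint, and $\langle\boldsymbol e,\mathbf T\boldsymbol e\rangle=0$.

Put $\tilde x_p=1/x_p$. Equation (A2) gives

$$
\langle\boldsymbol u_k,\tilde{\boldsymbol x}\rangle=-w\langle\boldsymbol v_{k-1},\boldsymbol x\rangle\quad(1\le k\le m),\qquad
\langle\boldsymbol v_k,\tilde{\boldsymbol x}\rangle=-w\langle\boldsymbol u_{k+1},\boldsymbol x\rangle\quad(1\le k<m).
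$$

Because $x_p-x_q=-x_px_q(\tilde x_p-\tilde x_q)$ and $x_p(0)=1$, the series $\langle\boldsymbol u_k,\boldsymbol x\rangle$ and $\langle\boldsymbol u_k,\tilde{\boldsymbol x}\rangle$ have the same order. Call it $n_k$. Then $n_1=1$, and for $1\le k<m$,

$$
\operatorname{ord}\langle\boldsymbol v_k,\boldsymbol x\rangle=n_{k+1}-1,\qquad
\operatorname{ord}\langle\boldsymbol v_k,\tilde{\boldsymbol x}\rangle=n_{k+1}+1. \tag{D1}
$$

For a set $B$ of populations, let $\langle\cdot\rangle_B$ be the $\alpha$-weighted average over $B$. Expanding the square verifies the identity

$$
\Phi_B:=\langle x\rangle_B-\frac1{\langle\tilde x\rangle_B}
=\frac{\big\langle x\,(\tilde x-\langle\tilde x\rangle_B)^2\big\rangle_B}{\langle\tilde x\rangle_B^2}.
$$

All series have real coefficients, so the leading squares cannot cancel. Hence

$$
\operatorname{ord}\Phi_B=2\min_{p\in B}\operatorname{ord}\big(\tilde x_p-\langle\tilde x\rangle_B\big).
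$$

The vectors $\boldsymbol u_l,\boldsymbol v_l$ with $l>k$ form a basis of the mean-zero vectors supported on $A_{k+1}$. Together with Eq. (D1), this gives

$$
\operatorname{ord}\Phi_{B_k}=2n_k,\qquad\operatorname{ord}\Phi_{A_{k+1}}=2\min_{l>k}n_l. \tag{D2}
$$

By the definition of $\Phi$,

$$
\Phi_{B_k}=\Big(\langle x\rangle_{B_k}-\langle x\rangle_{A_{k+1}}\Big)
-\left(\frac1{\langle\tilde x\rangle_{B_k}}-\frac1{\langle\tilde x\rangle_{A_{k+1}}}\right)+\Phi_{A_{k+1}}. \tag{D3}
$$

The first bracket is a non-zero multiple of $\langle\boldsymbol v_k,\boldsymbol x\rangle$. The second has the same order as $\langle\boldsymbol v_k,\tilde{\boldsymbol x}\rangle$.

We now proceed downward from $k=m-1$, with the induction hypothesis $\min_{l>k}n_l=n_{k+1}$, which is trivial at the start. The three terms on the right of Eq. (D3) have orders $n_{k+1}-1$, $n_{k+1}+1$ and $2n_{k+1}$. If $n_{k+1}$ is finite, the first order is strictly the smallest. If it is infinite, all three terms vanish. In both cases Eq. (D2) yields

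$$
n_{k+1}=2n_k+1.
$$

In particular $n_k\le n_{k+1}$, so the induction continues. Since $n_1=1$, all orders are finite and $n_m=2^m-1=d/2-1$. We take $\boldsymbol\ell=\boldsymbol u_m$.

### 2. An odd number of populations

For odd $P\ge5$, merge two populations when defining $\mathbf S$ and $\boldsymbol\ell$. Their functions $g_p$ then coincide, and the even case applies with the same $d$.

For $P=3$, choose an orthonormal basis $\boldsymbol e,\boldsymbol u,\boldsymbol v$ in which $\boldsymbol u$ has three distinct entries. With entrywise products, $\boldsymbol u^2=\boldsymbol e+a\boldsymbol u+b\boldsymbol v$, where $b\ne0$ by the Vandermonde determinant. Put $c=1+\langle\boldsymbol v,\boldsymbol u\boldsymbol v\rangle$ and define the self-adjoint map

$$
\mathbf T\boldsymbol e=\boldsymbol u,\qquad\mathbf T\boldsymbol u=\boldsymbol e+c\boldsymbol u-b\boldsymbol v,\qquad\mathbf T\boldsymbol v=-b\boldsymbol u.
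$$

Again $\langle\boldsymbol e,\mathbf T\boldsymbol e\rangle=0$. Equation (A1) gives $\boldsymbol x^{(0)}=\boldsymbol e$, $\boldsymbol x^{(1)}=\boldsymbol u$ and $\boldsymbol x^{(2)}=2\boldsymbol e+(a+c)\boldsymbol u$, all orthogonal to $\boldsymbol v$. The next coefficient is $\boldsymbol x^{(3)}=\mathbf T\boldsymbol x^{(2)}+\boldsymbol u\,\mathbf T\boldsymbol u+\boldsymbol x^{(2)}\boldsymbol u$, and

$$
\langle\boldsymbol v,\boldsymbol x^{(3)}\rangle=-b(a+c)+b\big(c-\langle\boldsymbol v,\boldsymbol u\boldsymbol v\rangle\big)+b(a+c)=b\ne0.
$$

Thus $\boldsymbol\ell=\boldsymbol v$ gives order $3=d/2-1$. ∎

## References

[1] K. Rajan and L. F. Abbott, Eigenvalue spectra of random matrices for neural networks, Phys. Rev. Lett. **97**, 188104 (2006).

[2] T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, arXiv:1012.4818.

[3] Y. Shao and S. Ostojic, Relating local connectivity and global dynamics in recurrent excitatory-inhibitory networks, PLoS Comput. Biol. **19**, e1010855 (2023).

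[4] S. Song, P. J. Sjöström, M. Reigl, S. Nelson and D. B. Chklovskii, Highly nonrandom features of synaptic connectivity in local cortical circuits, PLoS Biol. **3**, e68 (2005).

[5] Y. Hu, S. L. Brunton, N. Cain, S. Mihalas, J. N. Kutz and E. Shea-Brown, Feedback through graph motifs relates structure and function in complex networks, arXiv:1605.09073.

[6] Y. Shao, D. Dahmen, S. Recanatesi, E. Shea-Brown and S. Ostojic, Identifying the impact of local connectivity patterns on dynamics in excitatory-inhibitory networks, arXiv:2411.06802.

[7] S. O'Rourke and D. Renfrew, Low rank perturbations of large elliptic random matrices, Electron. J. Probab. **19** (2014).

[8] J. W. Baron, T. J. Jewell, C. Ryder and T. Galla, Eigenvalues of random matrices with generalised correlations: a path integral approach, arXiv:2108.06225.

[9] N. Sherf, K. E. Bassler, K. Josić and X. Pitkow, A unified dynamical mean-field theory for local structures in random neural networks, arXiv:2612.02211.

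[10] A. Kuczala and T. O. Sharpee, Eigenvalue spectra of large correlated random matrices, arXiv:1610.09353.

[11] L. Erdős, T. Krüger and D. Renfrew, Randomly coupled differential equations with elliptic correlations, Ann. Appl. Probab. **33** (2023).

[12] L. Poley, T. Galla and J. W. Baron, Eigenvalue spectra of finely structured random matrices, arXiv:2311.02006.

[13] N. Patil, F. Aguirre-López and J.-P. Bouchaud, The spectral boundary of block structured random matrices, arXiv:2312.11149.

[14] J. Rochet, Complex outliers of Hermitian random matrices, arXiv:1507.00455.

[15] F. Schuessler, A. Dubreuil, F. Mastrogiuseppe, S. Ostojic and O. Barak, Dynamics of random recurrent networks with correlated low-rank structure, arXiv:1909.04358.

[16] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[17] W. Fulton, *Intersection Theory*, 2nd ed. (Springer, 1998), Sec. 8.4.
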